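\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\oP}{o_P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\hb}{\widehat{\bm b}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\bf De-biased Lasso for Generalized Linear Models with Proportionally Many Covariates and Any Number of Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Association studies often require joint inference on many coefficients of a generalized linear model whose dimension $p$ is comparable to the sample size $n$. \citet{xia} de-bias the lasso with the exact inverse Hessian. They prove asymptotic normality for a fixed number of linear combinations when $p^2/n\to0$ and $s_0\log(p)(p/n)^{1/2}\to0$, where $s_0$ is the sparsity. We show that the same estimator and the same intervals are valid when $p$ is proportional to $n$ and $s_0\log(ep/s_0)=o(n^{1/2})$, with suitable tuning. Their regularity conditions suffice when $p/n$ is below a constant, and every limiting ratio below one is allowed for broad classes of discrete and continuous designs. The number $m$ of linear combinations may also grow. With $k\asymp s_0\log p$ and the usual tuning, chi-square calibration of the Wald statistic holds for all hypotheses of rank at most $m$ when $k(k+m)=o(n)$, and this condition is sharp. A closed-form change of the critical value removes every restriction on $m$. Finally, $s_0=o(n)$ suffices for all but a vanishing fraction of the coordinatewise intervals. No sample splitting, Gaussian design, minimum signal strength or sparse inverse information matrix is needed.

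\medskip
\noindent\textbf{Keywords:} bias correction, confidence ellipsoid, many restrictions, proportional asymptotics, Wald test
\end{abstract}

\section{Introduction}

Genetic association studies often regress disease status on all variants in a set of genes, and then ask whether one variant, one gene or the whole panel has an effect. The number of covariates $p$ can be a sizeable fraction of the sample size $n$, and so can the number of restrictions $m$ under test. In the lung cancer study of \citet{xia}, for instance, 107 predictors are fitted to 297 non-smokers. For such data they proposed the refined de-biased lasso for generalized linear models (GLMs), which takes one exact Newton step from the lasso. With $s_0$ non-zero coefficients, their Theorem 1 gives asymptotic normality when
\begin{equation}\label{eq:old}
p^2/n\to0,\qquad s_0\log(p)(p/n)^{1/2}\to0,\qquad m\text{ is fixed}.
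\end{equation}
In the example, $p^2/n$ exceeds 38. Their simulations suggest that \eqref{eq:old} is far too strong, and they leave its relaxation open.

Conditions like $p^2/n\to0$ are familiar from maximum likelihood \citep{portnoy,heshao}. Jackknife correction reaches $p\ll n^{2/3}$ up to logarithms \citep{lin}, and \citet{naumov} obtain likelihood-based confidence regions for logistic regression when $p=o(n^{2/3})$. When $p\asymp n$ the maximum likelihood estimator is biased. \citet{sur} and \citet{zhao} correct it for Gaussian covariates.

Under sparsity one may instead de-bias the lasso \citep{zhang,vdg,jm}. The GLM theory of \citet{vdg} needs a sparse inverse information matrix. For binary outcomes, \citet{guo} and \citet{cai} avoid that assumption by reweighting and solving a constrained program for each target. They allow $p>n$ and sparsity of order $n^{1/2}$ up to logarithms, and their limit theorems concern one linear combination at a time.

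For diverging $m$, the partial penalized tests of \citet{shi} require that the tested and the non-zero coefficients together number $o(n^{1/3})$. These tests, like their online versions in \citet{ham}, also need a minimum signal strength. \citet{chen} test the significance of a large block of coefficients with a different statistic. For linear models, general hypotheses with many restrictions are treated by \citet{anatolyev} and \citet{lim}. We know of no earlier Wald-type theory for logistic regression that covers every linear hypothesis, of every rank, with $p\asymp n$ and a general design.

We provide such a theory and relax all three parts of \eqref{eq:old}. Theorem~\ref{thm:main} allows $p\asymp n$, removes the factor $p^{1/2}$ from the sparsity condition, and covers every $1\le m\le p+1$. Theorem~\ref{thm:sharp} shows that its conditions on sparsity and rank are sharp for this estimator. Theorem~\ref{thm:most} shows that most coordinatewise intervals remain valid up to $s_0=o(n)$.

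Section~\ref{sec:method} defines the statistics, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discuss} discusses their scope. All proofs are in Appendix A.

\section{Method}\label{sec:method}

\subsection{Background and set-up in generalized linear models}

For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We abbreviate ``with probability tending to one'' to whp.

Let $d=p+1$. We observe independent copies $(y_i,x_i)$, $i\le n$, of $(y,x)$, where $x=(1,\widetilde x^T)^T\in\mR^d$. The matrix $X$ has rows $x_i^T$. Given $x$, the response has density $\exp\{yx^T\xi^0-b(x^T\xi^0)\}$ with respect to a fixed measure $\nu$. Here $\xi^0=(\beta_0^0,\beta^{0T})^T$, and $\beta^0$ has $s_0$ non-zero entries. The law of $x$ and the vector $\xi^0$ may change with $n$, and $p\to\infty$ throughout.

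\subsection{De-biased lasso}

The lasso $\wh\xi$ is any minimizer over $\xi=(\beta_0,\beta^T)^T$ of
\[
\frac1n\sum_{i=1}^n\{b(x_i^T\xi)-y_ix_i^T\xi\}+\lambda\|\beta\|_1 .
\]
Put $\wh\eps_i=y_i-b'(x_i^T\wh\xi)$, $\wh w_i=b''(x_i^T\wh\xi)$, $\wh W=\diag(\wh w_i)$, $\wh H=X^T\wh WX$ and $\wh\Theta=n\wh H^{-1}$. The estimator of \citet{xia} is
\[
\hb=\wh\xi+\wh\Theta X^T\wh\eps/n .
\]
For $\alpha\in\mR^d\setminus\{0\}$, a matrix $A\in\mR^{m\times d}$ of rank $m$, and $a\in\mR^m$, define
\[
Z(\alpha)=\frac{n^{1/2}\alpha^T(\hb-\xi^0)}{(\alpha^T\wh\Theta\alpha)^{1/2}},\qquad
T(a)=n(A\hb-a)^T(A\wh\Theta A^T)^{-1}(A\hb-a).
\]

For large $m$, the Wald statistic $T$ needs a new calibration. Its leading part is a quadratic form in the errors with matrix
\[
\wh M=n^{-1}X\wh\Theta A^T(A\wh\Theta A^T)^{-1}A\wh\Theta X^T .
\]
The diagonal of this form is sensitive both to the kurtosis of the response and to the error in the weights $\wh w_i$. We subtract an estimate of it and rescale:
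\begin{equation}\label{eq:Tstar}
T^*(a)=m+\frac{T(a)-\wh m}{\wh\sigma},\qquad
\wh m=\sum_i\wh M_{ii}\wh\eps_i^{\,2},\qquad
\wh\sigma^2=1-\frac1m\sum_i(\wh w_i\wh M_{ii})^2 .
\end{equation}
Removing the diagonal is a known device in heteroskedastic linear regression \citep{kline,anatolyev}. We will show that in a GLM it also cancels the first-order effect of estimating the weights by the lasso.

\section{Theoretical results}\label{sec:theory}

Write $\|Y\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(E|Y|^q)^{1/q}$ and $\|x\|_{\psi_2}=\sup_{\|v\|_2=1}\|v^Tx\|_{\psi_2}$. The positive constants $K$ and $c_0$ below do not depend on $n$.

\begin{assumption}\label{a1}
$\|x\|_{\psi_2}\le K$ and $\lambda_{\min}\{E(xx^T)\}\ge1/K$.
\end{assumption}

\begin{assumption}\label{a2}
$|x^T\xi^0|\le K$ almost surely. The measure $\nu$ has bounded support and is not a point mass.
\end{assumption}

\begin{assumption}\label{a3}
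Whp, $\|Xv\|_1\ge c_0n\|v\|_2$ for all $v\in\mR^d$.
\end{assumption}

Assumptions~\ref{a1} and~\ref{a2} follow from those of \citet{xia}, whose bound on the derivative of the loss forces a bounded response. We do not need their bound on the entries of $X$. Assumption~\ref{a3} is a quantitative full-rank condition. It is automatic when $p/n$ is small, and it often holds up to the point where the Hessian becomes singular.

\begin{proposition}\label{prop}
Under Assumption~\ref{a1}, each of the following implies Assumption~\ref{a3}.
\begin{itemize}
\item[(a)] $d\le c_1n$, where $c_1>0$ depends only on $K$.
\item[(b)] $\limsup d/n<1$, and $P(|v^Tx|\le u)\le Ku$ for all unit vectors $v$ and all $u>0$.
\item[(c)] $\limsup d/n<1$, and $\widetilde x=\Gamma z$, where $\Gamma$ is a non-random $p\times p$ matrix and $z$ has independent entries with mean zero and variance one.
\end{itemize}
\end{proposition}

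Let $s$ be any integer with $s_0+1\le s\le d$. For a large enough constant $C_0=C_0(K,\nu)\ge1$, we take a non-random $\lambda$ with
\begin{equation}\label{eq:tune}
\lambda\ge C_0\{\log(ed/s)/n\}^{1/2},\qquad\text{and set}\qquad k=ns\lambda^2 .
\end{equation}
The usual choice $\lambda\asymp\{\log(p)/n\}^{1/2}$ gives $k\asymp s\log p$. The smallest choice, introduced for linear models by \citet{blt}, gives $k\asymp s\log(ed/s)$. Let $\chi^2_{m,r}$ be the upper $r$th quantile of $\chi^2_m$, for fixed $0<r<1$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:tune} hold, and that $k=o(n^{1/2})$. Then whp $\wh\Theta$ exists and its eigenvalues lie between two positive constants. For any non-random $\alpha_n\ne0$, and any non-random $A=A_n$ of rank $m=m_n\in\{1,\dots,p+1\}$, the following hold.
\begin{itemize}
\item[(i)] $Z(\alpha_n)\to N(0,1)$ in distribution.
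\item[(ii)] If $km=o(n)$, then $\sup_u|P\{T(A\xi^0)\le u\}-P(\chi^2_m\le u)|\to0$.
\item[(iii)] With no condition on $m$, $\sup_u|P\{T^*(A\xi^0)\le u\}-P(\chi^2_m\le u)|\to0$.
\item[(iv)] If $A$ has orthonormal rows and $a_n$ is non-random with $n\|A\xi^0-a_n\|_2^2/m^{1/2}\to\infty$, then $P\{T^*(a_n)>\chi^2_{m,r}\}\to1$.
\end{itemize}
\end{theorem}

\begin{remark}
By (iii), the set $\{a:T(a)\le\wh m+\wh\sigma(\chi^2_{m,r}-m)\}$ covers $A\xi^0$ with limiting probability $1-r$, for every rank. It is the Wald ellipsoid with a new radius. By (iv), the associated test detects departures beyond $m^{1/4}n^{-1/2}$, the same rate as the chi-square test for an $m$-dimensional Gaussian mean.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem 1 of \citet{xia}. Under \eqref{eq:old}, Proposition~\ref{prop}(a) applies. Given any $\lambda\asymp\{\log(p)/n\}^{1/2}$, take $s=\max(s_0+1,\lceil d^{1-\delta}\rceil)$ with a small fixed $\delta>0$. Then \eqref{eq:tune} holds for large $n$ and $k=o(n^{1/2})$, so (i) gives their first claim. Their second claim follows by the Cram\'er--Wold device, since under \eqref{eq:old} $\wh\Theta$ is consistent in spectral norm (their Lemma S2).
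\end{remark}

The two conditions behind (ii) combine to $k(k+m)=o(n)$. This cannot be weakened.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_2>0$ with the following property. Let $d\le c_2n$, $2\le s\le d$, $1\le m\le d$, $\lambda\ge16\{\log(p)/n\}^{1/2}$ and $k=ns\lambda^2=o(n)$. Suppose that $\liminf k(k+m)/n>0$. Then there are logistic models with $s_0=s-1$ and bounded covariates, satisfying Assumptions~\ref{a1}--\ref{a3} with absolute constants, and matrices $A$ of rank $m'\le m$, such that
\[
\limsup_{n\to\infty} P\{T(A\xi^0)\le\chi^2_{m',r}\}<1-r .
\]
If $k(k+m)/n\to\infty$, this probability tends to zero. When $m=1$, both conclusions also hold for $T^*$.
\end{theorem}

Thus $k=o(n^{1/2})$ is needed in (i) and (iii), and the ordinary Wald calibration can fail once $m$ reaches order $n/k$. For larger $k$ some directions fail, but few do.

\begin{theorem}\label{thm:most}
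Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:tune} hold, with $k=o(n)$ and $k=\mathcal O(d)$. For any non-random orthonormal basis $\alpha_1,\dots,\alpha_d$ of $\mR^d$, there are non-random sets $J_n\subset\{1,\dots,d\}$ with $|J_n|/d\to1$ and
\[
\max_{j\in J_n}\sup_u|P\{Z(\alpha_j)\le u\}-\Phi(u)|\to0,
\]
where $\Phi$ is the standard normal distribution function. If $\lambda\asymp\{\log(ed/s)/n\}^{1/2}$, both conditions on $k$ hold whenever $s=o(n)$.
\end{theorem}

\begin{remark}
Normality in most directions beyond square-root sparsity is known for linear models with Gaussian designs \citep{bz,cmw}. Theorem~\ref{thm:most} is a GLM counterpart for $p<n$. It needs neither Gaussian covariates nor knowledge of their covariance.
\end{remark}

\section{Concluding remarks}\label{sec:discuss}

The proof in \citet{xia} compares $\wh\Theta$ with the inverse information matrix, which is not possible in spectral norm when $p\asymp n$. We compare it with the inverse sample Hessian at $\xi^0$ and condition on the design. The small parameter is $\|X(\wh\xi-\xi^0)\|_4^2=\OP(k/n^{1/2})$. Terms of second order in the lasso error are bounded by H\"older's inequality. Terms of first order are bounded uniformly over approximately sparse errors, which makes sample splitting unnecessary. Indeed, Theorems~\ref{thm:main} and~\ref{thm:most} hold for any initial estimator that satisfies the bound of Lemma~\ref{l:lasso}.

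The results have three limits. Like the theorem they extend, they assume a bounded response and linear predictor, and they require $p<n$. We do not claim efficiency when $p\asymp n$. Theorem~\ref{thm:sharp} concerns this estimator and is not a minimax lower bound.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical proofs}

Positive constants $c,C$ do not depend on $n$ and may change between uses. We write $E_X$ for expectation given $X$, and set
\[
\eta_i=x_i^T\xi^0,\quad \eps_i=y_i-b'(\eta_i),\quad w_i=b''(\eta_i),\quad \zeta_i=\eps_i^2-w_i,
\]
\[
h=\wh\xi-\xi^0,\quad t=Xh,\quad \ell=s\log(ed/s),\quad \theta=k/n^{1/2}.
\]
Under \eqref{eq:tune}, $\log(ed)\le\ell\le k$, so $\ell\to\infty$. Assumption~\ref{a3} forces $d\le n$ for large $n$. By Assumption~\ref{a2}, the $\eps_i$ are bounded. The functions $b'',b''',b''''$ are bounded on $\mR$, being cumulants of a bounded variable. Also $b''\ge c$ on $[-K-1,K+1]$.

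Besides Hoeffding's inequality, we use four standard facts \citep{versh}.
\begin{itemize}
\item[(F1)] Any subset of the unit sphere of $\mR^j$ contains a $\delta$-net of itself with at most $(1+2/\delta)^j$ points.
\item[(F2)] If $\|Y_j\|_{\psi_2}\le a$ for $j\le N$, then $E\max_j|Y_j|\le Ca\{\log(2N)\}^{1/2}$.
\item[(F3)] Let $\phi$ be $L$-Lipschitz. Then $\|\phi(z)-E\phi(z)\|_{\psi_2}\le CL$ if $z$ is standard Gaussian. The same holds if $\phi$ is convex and $z$ has independent, uniformly bounded entries (Talagrand's inequality).
\item[(F4)] If $E(xx^T)=I$ and $\|x\|_{\psi_2}\le K$, then $\|X^TX/n-I\|\le1/4$ whp, provided $d\le c(K)n$.
\end{itemize}

\subsection{Lemmas}

Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:tune} are in force in this subsection. Lemma~\ref{l:design} collects what we need about the design. Let $N(g)=\|g\|_2+s^{-1/2}\|g\|_1$, and let $X_I$ consist of the rows of $X$ indexed by $I$.

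\begin{lemma}\label{l:design}
(a) There is a non-random set $\cN$ of at most $e^{3\ell}$ unit vectors such that every seminorm $\phi$ on $\mR^d$ satisfies
\begin{equation}\label{eq:net}
\phi(g')\le2N(g')\max_{g\in\cN}\phi(g)\qquad\text{for all }g'\in\mR^d .
\end{equation}
(b) Under Assumption~\ref{a1} alone, $P\{\|X_I\|^2>C(|I|+d+u)\}\le e^{-u}$ for each fixed $I$ and $u>0$.

\noindent(c) The following event $\cE$ holds whp: the inequality in Assumption~\ref{a3} holds, $\|X\|\le Cn^{1/2}$, and $\max_{g\in\cN}\|Xg\|_4\le C(n^{1/4}+\ell^{1/2})$. On $\cE$, $\lambda_{\min}(X_{I^c}^TX_{I^c})\ge cn$ for every $I$ with $|I|\le cn$.
\end{lemma}

\begin{proof}
(a) Take the union of $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. It has at most $\binom ds5^s\le e^{3\ell}$ points, and $\phi\le2\max_{\cN}\phi$ on each of these spheres. Sort the entries of $g'$ by decreasing modulus and split $g'$ into blocks $g_1,g_2,\dots$ of size $s$. Since $\|g_{j+1}\|_2\le s^{-1/2}\|g_j\|_1$, we have $\sum_j\|g_j\|_2\le N(g')$.

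(b) For a unit vector $v$, $E\exp(c\|X_Iv\|_2^2)\le2^{|I|}$. Apply Markov's inequality and a union bound over a $1/2$-net.

(c) For a unit vector $g$, the variables $|x_i^Tg|$ are independent and stochastically dominated by $C(1+|z_i|)$, where $z\sim N(0,I_n)$. The function $\|z\|_4$ is 1-Lipschitz and has mean at most $(3n)^{1/4}$. So (F3) and a union bound give the $\ell_4$ bound, and (b) gives the bound on $\|X\|$. On $\cE$, for unit $v$ and small enough $|I|/n$,
\[
n^{1/2}\|X_{I^c}v\|_2\ge\|Xv\|_1-|I|^{1/2}\|X\|\ge c_0n/2. \qedhere
\]
\end{proof}

Lemma~\ref{l:lasso} bounds the error of the lasso.

\begin{lemma}\label{l:lasso}
If $k=o(n)$, then whp $\wh\xi$ exists, $N(h)\le C(k/n)^{1/2}$ and $\|t\|_2^2\le Ck$. If moreover $\theta\le1$, then $\|t\|_4^2\le C\theta$ whp.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\max_{g\in\cN}|\eps^TXg|\le C(n\ell)^{1/2}$ whp, with $C=C(K,\nu)$. If $C_0\ge4C$, then \eqref{eq:net} gives $|\eps^TXg|/n\le\lambda s^{1/2}N(g)/2$ for all $g$.

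Let $\psi(u)=u^2$ for $0\le u\le1$ and $\psi(u)=2u-1$ for $u>1$. This function is convex and increasing, and $b(\eta_i+u)-b(\eta_i)-b'(\eta_i)u\ge c\psi(|u|)$. On $\cE$, Jensen's inequality gives $n^{-1}\sum_i\psi(|x_i^Tg|)\ge\psi(c_0\|g\|_2)$.

Moving from $\xi^0$ to $\xi^0+g$ lowers the penalty by at most $\lambda(2s^{1/2}\|g\|_2-\|g\|_1)$. Hence any $g$ that does not increase the objective satisfies
\[
c\,\psi(c_0\|g\|_2)+\tfrac12\lambda\|g\|_1\le\tfrac52\lambda s^{1/2}\|g\|_2 .
\]
Since $\lambda s^{1/2}=(k/n)^{1/2}\to0$, this forces $\|g\|_2\le C(k/n)^{1/2}$ and $N(g)\le6\|g\|_2$. The sublevel set is therefore compact, so a minimizer exists and obeys the bound. The bounds on $t$ follow from the definition of $\cE$, from \eqref{eq:net}, and from $\ell\le k$.
\end{proof}

The quantities $T(A\xi^0)$ and $\wh M$ are unchanged when $A$ is multiplied on the left by an invertible matrix. So assume that $A$ has orthonormal rows. On $\cE$, define $W=\diag(w_i)$, $H=X^TWX$ and
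\[
G=XH^{-1}X^T,\quad \widetilde A=(AH^{-1}A^T)^{-1/2}A,\quad U=XH^{-1}\widetilde A^T,\quad M=UU^T,\quad S=U^T\eps .
\]
The eigenvalues of $H/n$ lie in $[c,C]$. We have $U^TWU=I_m$ and $GWU=MWU=U$. The matrices $W^{1/2}MW^{1/2}\preceq W^{1/2}GW^{1/2}$ are orthogonal projections of ranks $m$ and $d$. In particular $\|U\|,\|M\|,\|G\|\le C$. Lemma~\ref{l:lev} shows that $U$ is spread over the observations.

\begin{lemma}\label{l:lev}
We have
\[
\omega_F:=\Big(\sum_iM_{ii}^2\Big)^{1/4}=\OP(m^{1/2}n^{-1/4}),\qquad
\omega:=\max_{\|a\|_2=1}\|Ua\|_4=\OP(m^{1/4}n^{-1/4}).
\]
On $\cE$, $\max_iw_iM_{ii}\le1-c$.
\end{lemma}

\begin{proof}
Let $H_i=H-w_ix_ix_i^T$. On $\cE$, $\lambda_{\min}(H_i)\ge cn$ by Lemma~\ref{l:design}(c). Define $B_i=nAH_i^{-1}$ when $\lambda_{\min}(H_i)\ge cn$, and $B_i=0$ otherwise. Then $B_i$ is independent of $x_i$ and $\|B_i\|\le C$. A $1/2$-net in $\mR^m$ gives $P\{\|B_ix_i\|_2>C(m^{1/2}+u)\}\le2e^{-u^2}$. Hence $\|B_ix_i\|_2\le Cm^{1/2}+\pi_i$, where $\pi_i\ge0$ and $E\pi_i^4\le C$.

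By the Sherman--Morrison formula, $H^{-1}x_i=H_i^{-1}x_i/(1+a_i)$ with $a_i=w_ix_i^TH_i^{-1}x_i\ge0$. So on $\cE$,
\[
M_{ii}^{1/2}=\|\widetilde AH^{-1}x_i\|_2\le Cn^{-1/2}\|B_ix_i\|_2\le C(m/n)^{1/2}+Cn^{-1/2}\pi_i .
\]
This bounds $\omega_F$. Now let $u=Ua$ with $\|a\|_2=1$. Then $\|u\|_2\le C$ and $|u_i|\le M_{ii}^{1/2}$, so $|u_i|\le\min\{|u_i|,C(m/n)^{1/2}\}+Cn^{-1/2}\pi_i$. Therefore, uniformly in $a$,
\[
\|u\|_4^4\le C(m/n)\|u\|_2^2+Cn^{-2}\sum_i\pi_i^4=\OP(m/n).
\]
Finally, $w_iM_{ii}\le w_iG_{ii}=a_i/(1+a_i)$, and $a_i\le C\|X\|^2/n\le C$.
\end{proof}

By the Cauchy--Schwarz inequality, every $z\in\mR^n$ satisfies
\begin{equation}\label{eq:diag}
\|\diag(z)U\|\le\omega\|z\|_4,\qquad\|\diag(z)U\|_F\le\omega_F\|z\|_4 .
\end{equation}
Put $v=M\eps=US$ and $f=G\eps$. The $i$th row of $M$ has squared norm at most $CM_{ii}$, so $E_X\|v\|_4^4\le C\omega_F^4$. Likewise $E_X\|f\|_4^4\le Cn$, $E_X\|v\|_2^2\le Cm$ and $E_X\|f\|_2^2\le Cd$. Thus
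\begin{equation}\label{eq:vf}
\|v\|_2=\OP(m^{1/2}),\quad\|v\|_4=\OP(m^{1/2}n^{-1/4}),\quad\|f\|_2=\OP(d^{1/2}),\quad\|f\|_4=\OP(n^{1/4}).
\end{equation}

Lemma~\ref{l:chaos} controls the terms that are linear in $h$, although $h$ depends on $\eps$. Define
\[
D_g=\diag\{b'''(\eta_i)x_i^Tg\},\qquad\tau(g)=\tr(D_gM).
\]

\begin{lemma}\label{l:chaos}
If $\theta\le1$, then $\|U^TD_hf\|_2=\OP(\theta^{1/2}m^{1/4})$. Moreover, for $B\in\{G,M\}$, each of
\[
\sum_iM_{ii}w_it_i\eps_i,\qquad\sum_i(MD_hB)_{ii}\zeta_i,\qquad\eps^TMD_hB\eps-\tau(h)
\]
is $\OP(\theta m^{1/2})$.
\end{lemma}

\begin{proof}
All four expressions are linear in $h$. By \eqref{eq:net} and Lemma~\ref{l:lasso}, we may replace $h$ by $g$, maximize over $g\in\cN$, and multiply the result by $C(k/n)^{1/2}$. We argue given $X$, on $\cE$. There $\max_{\cN}\|Xg\|_4\le Cn^{1/4}$, so \eqref{eq:diag} yields
\[
\max_{g\in\cN}\|\diag(Xg)U\|=\OP(m^{1/4}),\qquad\max_{g\in\cN}\|\diag(Xg)U\|_F=\OP(m^{1/2}).
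\]
The same bounds hold with $D_g$ in place of $\diag(Xg)$.

The map $\eps\mapsto\|U^TD_gG\eps\|_2$ is convex and $C\|D_gU\|$-Lipschitz, and its mean is at most $C\|D_gU\|_F$. By (F2) and (F3), its maximum over $\cN$ is $\OP(m^{1/2}+k^{1/2}m^{1/4})$. The first claim follows because
\[
(k/n)^{1/2}(m^{1/2}+k^{1/2}m^{1/4})=m^{1/4}\{\theta^{1/2}(m/n)^{1/4}+\theta\}\le2\theta^{1/2}m^{1/4}.
\]

For the other three claims, it suffices to show that the maxima over $\cN$ are $\OP\{(km)^{1/2}\}$. Put $\Gamma_g=MD_gB$. The first two expressions are sums of independent, bounded, centered variables. Their coefficient vectors have norm at most $C\|\diag(Xg)U\|_F$, so Hoeffding's inequality and (F2) apply.

Since $BWM=M$, we have $\tr(\Gamma_gW)=\tau(g)$. The third expression is therefore the second plus $\sum_{i\ne j}\Gamma_{g,ij}\eps_i\eps_j$. Let $\eps'$ be a conditionally independent copy of $\eps$. The usual decoupling argument gives
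\[
E_X\max_{g\in\cN}\Big|\sum_{i\ne j}\Gamma_{g,ij}\eps_i\eps_j\Big|\le4E_X\max_{g\in\cN}|\eps'^T\Gamma_g\eps| .
\]
Indeed, the off-diagonal sum is four times the average, over all subsets $I$, of $\sum_{i\in I,j\notin I}\Gamma_{g,ij}\eps_i\eps_j$. As a process in $g$, this last sum has the law of $E_X(\eps'^T\Gamma_g\eps\mid\eps'_I,\eps_{I^c})$, and Jensen's inequality applies.

Given $X$ and $\eps'$, the variable $\eps'^T\Gamma_g\eps$ has $\psi_2$-norm at most $C\|D_gM\eps'\|_2\le Cn^{1/4}\|M\eps'\|_4$. By (F2), the right side of the display is at most $Ck^{1/2}n^{1/4}\omega_F=\OP\{(km)^{1/2}\}$.
\end{proof}

Lemma~\ref{l:clt} gives the limit laws of the leading terms. Let $q_i=w_iM_{ii}$, $\sigma^2=1-m^{-1}\sum_iq_i^2$ and $\Omega=\sum_{i\ne j}M_{ij}\eps_i\eps_j$. Since $\sum_iq_i=m$, Lemma~\ref{l:lev} shows that $c\le\sigma\le1$ on $\cE$, and that
\begin{equation}\label{eq:S2}
\|S\|_2^2=m+\Omega+\sum_iM_{ii}\zeta_i,\qquad\sum_iM_{ii}\zeta_i=\OP(mn^{-1/2}),\qquad\sigma^2=1+\OP(m/n).
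\end{equation}

\begin{lemma}\label{l:clt}
If $m$ is fixed, then $S\to N(0,I_m)$. If $m\to\infty$, then $\Omega/\{\sigma(2m)^{1/2}\}\to N(0,1)$. Both limits hold conditionally on $X$, in probability. For any sequence $m$, if $Y_n=m+\Omega/\sigma+\oP(m^{1/2})$, then $\sup_u|P(Y_n\le u)-P(\chi^2_m\le u)|\to0$.
\end{lemma}

\begin{proof}
For fixed $m$, the vector $S$ has conditional covariance $I_m$. Its summands have norm at most $C\max_iM_{ii}^{1/2}=\oP(1)$, so Lindeberg's theorem applies.

For $m\to\infty$ we use the following case of Theorem 5.2 of \citet{dejong}. Let $z$ have independent, uniformly bounded entries with mean zero and variance one. Let $B_n$ be symmetric with zero diagonal and $\|B_n\|/\|B_n\|_F\to0$. Then $z^TB_nz/(2^{1/2}\|B_n\|_F)\to N(0,1)$. Take $z=W^{-1/2}\eps$ and $B_n=W^{1/2}MW^{1/2}-\diag(q_i)$. Then $\|B_n\|\le1$ and $\|B_n\|_F^2=m\sigma^2\ge cm$.

For the last claim, pass to subsequences along which $m$ is constant or diverges. In the first case $Y_n=\|S\|_2^2+\oP(1)$ by \eqref{eq:S2}. In the second, both $(Y_n-m)/(2m)^{1/2}$ and $(\chi^2_m-m)/(2m)^{1/2}$ tend to $N(0,1)$. The limit laws are continuous, so the distribution functions converge uniformly.
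\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $D=\wh W-W$ and $R_i=b'(\eta_i)-b'(\eta_i+t_i)+b''(\eta_i+t_i)t_i$. The definition of $\hb$ and the identity $\wh H^{-1}=H^{-1}-\wh H^{-1}X^TDXH^{-1}$ give
\begin{equation}\label{eq:basic}
\hb-\xi^0=\wh H^{-1}X^T(\eps+R)=H^{-1}X^T\eps+\wh H^{-1}X^T(R-Df).
\end{equation}
By Taylor's theorem, $|D_{ii}|\le C|t_i|$ and $|R_i|+|(D-D_h)_{ii}|\le Ct_i^2$.

Work on $\cE$ and on the event of Lemma~\ref{l:lasso}. There $\|t\|_\infty\le\|t\|_4\le C\theta^{1/2}\to0$. So $c\le\wh w_i\le C$, which proves the claim about $\wh\Theta$. Also $\wh G=X\wh H^{-1}X^T$ satisfies $\|\wh G\|\le C$. Write $T=T(A\xi^0)$.

\medskip\noindent\emph{Step 1: the estimator.}
Put $\wh U=X\wh H^{-1}\widetilde A^T=(I-\wh GD)U$. By \eqref{eq:basic}, $\widetilde A(\hb-\xi^0)=S+\Delta$, where
\[
\Delta=\wh U^T(R-Df)=-U^TD_hf+U^T(e_1+e_2),
\]
\[
e_1=(I-D\wh G)R,\qquad e_2=D\wh GDf-(D-D_h)f .
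\]
We have $\|e_1\|_2\le C\|t\|_4^2\le C\theta$. By H\"older's inequality and \eqref{eq:vf},
\[
\|e_2\|_{4/3}\le C\|t\|_4\|\wh GDf\|_2+C\|t\|_4^2\|f\|_4\le C\|t\|_4^2\|f\|_4=\OP(\theta n^{1/4}).
\]
By duality, $\|U^Te_2\|_2\le\omega\|e_2\|_{4/3}=\OP(\theta m^{1/4})$. Also
\[
|v^T(e_1+e_2)|\le\|v\|_2\|e_1\|_2+\|v\|_4\|e_2\|_{4/3}=\OP(\theta m^{1/2}).
\]
Lemma~\ref{l:chaos} with $B=G$ now gives
\begin{equation}\label{eq:Delta}
\|\Delta\|_2=\OP(\theta^{1/2}m^{1/4}),\qquad S^T\Delta=-\tau(h)+\OP(\theta m^{1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: the studentization.}
We have $\wh F:=\widetilde A\wh H^{-1}\widetilde A^T=I_m-V$, where $V=\wh U^TDU$ is symmetric and $\|V\|\le C\theta^{1/2}$. Since $m\le n$, \eqref{eq:vf} gives $\sum_it_i^2v_i^2\le\|t\|_4^2\|v\|_4^2=\OP(\theta m^{1/2})$. Now $VS=\wh U^TDv$ and
\[
S^TVS=v^TD_hv+v^T(D-D_h)v-v^TD\wh GDv .
\]
So Lemma~\ref{l:chaos} with $B=M$ gives
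\begin{equation}\label{eq:V}
\|VS\|_2=\OP(\theta^{1/2}m^{1/4}),\qquad S^TVS=\tau(h)+\OP(\theta m^{1/2}).
\end{equation}
Use $\wh F^{-1}=I+\wh F^{-1}V=I+V+V\wh F^{-1}V$ to expand $T=(S+\Delta)^T\wh F^{-1}(S+\Delta)$. By \eqref{eq:Delta} and \eqref{eq:V},
\begin{align}
T&=\|S\|_2^2+S^TVS+2S^T\Delta+(VS+\Delta)^T\wh F^{-1}(VS+\Delta)\notag\\
&=\|S\|_2^2-\tau(h)+\OP(\theta m^{1/2}).\label{eq:T}
\end{align}

\medskip\noindent\emph{Step 3: parts (i) and (ii).}
With $A=\alpha_n^T/\|\alpha_n\|_2$, we get $Z(\alpha_n)=(S+\Delta)/\wh F^{1/2}=S+\oP(1)$. Lemma~\ref{l:clt} proves (i).

If $km=o(n)$, then $m=o(n)$ and
\[
|\tau(h)|\le C\omega_F^2\|t\|_2=\OP\{m(k/n)^{1/2}\}=\oP(m^{1/2}).
\]
Since $\Omega=\OP(m^{1/2})$, \eqref{eq:S2} and \eqref{eq:T} give $T=m+\Omega/\sigma+\oP(m^{1/2})$. Lemma~\ref{l:clt} proves (ii).

\medskip\noindent\emph{Step 4: the matrix $\wh M$.}
Let the columns of $X_0$ be a basis of $X\ker(A)$. The range of $W^{1/2}U$ is the orthogonal complement of the range of $W^{1/2}X_0$ in that of $W^{1/2}X$. Hence $G_0:=G-M=X_0(X_0^TWX_0)^{-1}X_0^T$, read as zero if $m=d$. The same formula with $\wh W$ holds for $\wh G_0:=\wh G-\wh M$. So $\wh G-G=-GD\wh G$ and $\wh G_0-G_0=-G_0D\wh G_0$. Subtracting,
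\[
\wh M-M=-MD\wh G-G_0D\wh M .
\]
Let $\rho=\|\diag(t)U\|_F$. By \eqref{eq:diag}, $\rho=\OP\{(mk/n)^{1/2}\}$, so $\rho\|t\|_2=\OP(\theta m^{1/2})$. The last display gives $\|\wh M-M\|_F\le C\rho+C\|D\|\,\|\wh M-M\|_F$. As $\|D\|\to0$, we obtain $\|\wh M-M\|_F\le C\rho$. The same display gives
\begin{align*}
\wh M-M+MD_hG+G_0D_hM={}&-MD(\wh G-G)-G_0D(\wh M-M)\\
&-M(D-D_h)G-G_0(D-D_h)M .
\end{align*}
Each term on the right is a product of two matrices with Frobenius norms at most $C\rho$ and $C\|t\|_2$. For the last two terms, write $D-D_h=\diag(t)\Lambda$ with $\Lambda$ diagonal and $\|\Lambda\|_F\le C\|t\|_2$. The right side therefore has nuclear norm $\OP(\theta m^{1/2})$.

The matrix $MD_hG+G_0D_hM$ has the same diagonal as $2MD_hG-MD_hM$. Also $|\sum_iB_{ii}\zeta_i|\le C\|B\|_*$ for any matrix $B$. So Lemma~\ref{l:chaos} yields
\begin{equation}\label{eq:Mhat}
\sum_i(\wh M_{ii}-M_{ii})\zeta_i=\OP(\theta m^{1/2}).
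\end{equation}

\medskip\noindent\emph{Step 5: part (iii).}
Let $\wh\zeta_i=\wh\eps_i^{\,2}-\wh w_i$. Since $\sum_i\wh w_i\wh M_{ii}=m$, we have $\wh m-m=\sum_i\wh M_{ii}\wh\zeta_i$. By Taylor's theorem, uniformly in $i$,
\[
\wh\zeta_i=\zeta_i-2w_it_i\eps_i-b'''(\eta_i)t_i+\mathcal O(t_i^2).
\]
In particular $|\sum_i(\wh M_{ii}-M_{ii})(\wh\zeta_i-\zeta_i)|\le C\rho\|t\|_2$. Also $\sum_iM_{ii}t_i^2\le\omega_F^2\|t\|_4^2=\OP(\theta m^{1/2})$. With \eqref{eq:Mhat} and Lemma~\ref{l:chaos}, these bounds give
\[
\wh m=m+\sum_iM_{ii}\zeta_i-\tau(h)+\OP(\theta m^{1/2}).
\]
Subtract this from \eqref{eq:T} and use \eqref{eq:S2}. Both the diagonal sum and $\tau(h)$ cancel:
\[
T-\wh m=\Omega+\OP(\theta m^{1/2}).
\]
With $\wh q_i=\wh w_i\wh M_{ii}$, we have $\|\wh q-q\|_2\le C\rho+\|D\|\omega_F^2=\oP(m^{1/2})$ and $\|q\|_2\le m^{1/2}$. Hence $\wh\sigma^2-\sigma^2=\oP(1)$. So $T^*(A\xi^0)=m+\Omega/\sigma+\oP(m^{1/2})$, and Lemma~\ref{l:clt} proves (iii).

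\medskip\noindent\emph{Step 6: part (iv).}
The vector $\mu=(AH^{-1}A^T)^{-1/2}(A\xi^0-a_n)$ is a function of $X$, and $\|\mu\|_2^2\ge cn\|A\xi^0-a_n\|_2^2\gg m^{1/2}$. Since $\mu^TS=\OP(\|\mu\|_2)$, \eqref{eq:Delta} and \eqref{eq:V} give
\[
T(a_n)-T=\mu^T\wh F^{-1}\mu+2\mu^TS+2\mu^T\wh F^{-1}(VS+\Delta)=\{1+\oP(1)\}\|\mu\|_2^2 .
\]
Thus $\{T^*(a_n)-m\}/m^{1/2}\to\infty$ in probability, while $\chi^2_{m,r}=m+\mathcal O(m^{1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{The model.} Let $z_0,\dots,z_p$ be independent symmetric signs, $s_0=s-1$, and $\bar z=s_0^{-1}\sum_{j=1}^{s_0}z_j$. Define
\[
\widetilde x_j=z_j-\bar z+s_0^{-1/2}z_0\quad(j\le s_0),\qquad \widetilde x_j=2^{-1/2}(1-z_0)z_j\quad(j>s_0).
\]
Then $|\widetilde x_j|\le3$ and $E(xx^T)=I$. Conditioning on $z_0$ shows that $\|x\|_{\psi_2}\le C$. Take $\beta^0_0=1$, $\beta^0_j=\lambda$ for $1\le j\le s_0$, and $\beta^0_j=0$ otherwise. Then
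\[
x^T\xi^0=1+\gamma z_0,\qquad\gamma=s_0^{1/2}\lambda\asymp(k/n)^{1/2},
\]
so $\gamma\to0$ and $n^{1/2}\gamma\to\infty$. Choose $c_2$ so small that Proposition~\ref{prop}(a) and (F4) apply. For the logistic model, $b''\le1/4$ and $b'''(1)<0$.

\medskip\noindent\emph{The estimator.}
The function $E(y\mid x)$ is affine in $z_0$ with slope at most $\gamma/4$ in modulus. Hence $|E(\widetilde x_jy)|\le\lambda/4$ for all $j$. By Hoeffding's inequality, whp the sample means of all $\widetilde x_jy$ and all $\widetilde x_j$ lie within $6\{\log(p)/n\}^{1/2}\le3\lambda/8$ of their expectations. Then $\max_j|n^{-1}\sum_i\widetilde x_{ij}(y_i-\bar y)|\le\lambda$.

By the Karush--Kuhn--Tucker conditions and strict convexity, $\wh\beta=0$ and $b'(\wh\beta_0)=\bar y$. Since $\bar y=b'(1)+\OP(\gamma^2+n^{-1/2})$, we have $\wh\beta_0=1+\oP(\gamma)$. All the weights $\wh w_i$ equal a common value $\wh w=b''(1)+\oP(\gamma)$.

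Next, $t_i=-\gamma z_{i0}+\oP(\gamma)$, and $R_i$ depends on $i$ only through $z_{i0}=s_0^{-1/2}\sum_{j\le s_0}\widetilde x_{ij}$. So $R=Xg$ for a vector $g$ with $g_j=0$ for $j>s_0$. Its intercept entry is the average of the two values of $R_i$, namely $g_0=\{b'''(1)/2+\oP(1)\}\gamma^2$. By \eqref{eq:basic},
\begin{equation}\label{eq:explicit}
\hb-\xi^0=\wh w^{-1}\{(X^TX)^{-1}X^T\eps+g\}.
\end{equation}

For $A$ of rank $m'$, let $Q$ be the orthogonal projection onto the range of $X(X^TX)^{-1}A^T$. The proof of Lemma~\ref{l:lev} with unit weights gives $\sum_iQ_{ii}^2=\OP(m'^2/n)$. Also $w_i\to b''(1)$ uniformly in $i$. We treat separately the indices $n$ with $m\le k$ and those with $m>k$.

\medskip\noindent\emph{The case $m\le k$.}
Let $A=\alpha^T$ select the intercept. Put $\varsigma^2=\alpha^T(X^TX)^{-1}\alpha\asymp1/n$ and $u=X(X^TX)^{-1}\alpha/\varsigma$. Then $Q=uu^T$, so $\sum_iu_i^4=\oP(1)$. By \eqref{eq:explicit}, $T=Z(\alpha)^2$ with
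\[
Z(\alpha)=\frac{u^T\eps}{\wh w^{1/2}}+\{1+\oP(1)\}\frac{b'''(1)\gamma^2}{2b''(1)^{1/2}\varsigma}.
\]
Given $X$, the first term tends to $N(0,1)$ by Lindeberg's theorem. The last fraction is a function of $X$, and its modulus is of order $k/n^{1/2}\asymp\{k(k+m)/n\}^{1/2}$. A non-zero shift of a standard normal variable strictly lowers the probability of a symmetric interval, and a diverging shift sends it to zero. This proves both conclusions for $T$.

Here $\wh m=\wh w^{-1}\sum_iu_i^2(y_i-\bar y)^2\to1$ and $\wh\sigma^2=1-\sum_iu_i^4\to1$ in probability. So the conclusions also hold for $T^*$.

\medskip\noindent\emph{The case $m>k$.}
Let $m'=\lfloor\min(m/2,nk^{-1/2})\rfloor$. Since $k\to\infty$, we have $m'\to\infty$ and $m'=o(n)$. Since $m>k\ge2s$, we have $p-s_0=d-s\ge m'$. Let $A$ select the last $m'$ coordinates. Then $Ag=0$, and \eqref{eq:explicit} gives $T=\eps^TQ\eps/\wh w$. The diagonal part of this form has conditional variance $\OP(m'^2/n)=\oP(m')$. De Jong's theorem, applied as in Lemma~\ref{l:clt}, therefore gives
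\[
(2m')^{-1/2}\Big(T-\wh w^{-1}\sum_iQ_{ii}w_i\Big)\to N(0,1).
\]

Let $I=\{i:z_{i0}=1\}$, and let $a$ be a unit vector supported on the selected coordinates. Then $X_Ia=0$. By (F4), the vector $a'=n(X^TX)^{-1}a$ satisfies $\|a'-a\|_2\le1/3$. Hence $\|X_Ia'\|_2^2\le5n/36$, while $\|Xa'\|_2^2\ge4n/5$. So every unit vector in the range of $Q$ has squared norm at most $1/4$ on $I$, and $\sum_iQ_{ii}z_{i0}\le-m'/2$. It follows that, whp,
\[
\wh w^{-1}\sum_iQ_{ii}w_i=m'+\frac{b'''(1)}{b''(1)}\,\gamma\sum_iQ_{ii}z_{i0}+\oP(m'\gamma)\ge m'+cm'\gamma .
\]
Thus $(T-m')/(2m')^{1/2}$ exceeds an asymptotically standard normal variable by at least $c(m'k/n)^{1/2}$. Since $m'k/n\ge c\min\{k(k+m)/n,\,k^{1/2}\}$, both conclusions follow. \qed

\subsection{Proof of Theorem \ref{thm:most}}

By Lemma~\ref{l:lasso}, whp at most $Ck=o(n)$ indices have $|t_i|>1$. So $\lambda_{\min}(\wh H)\ge cn$ whp, by Lemma~\ref{l:design}(c). Put $\Lambda=\diag\{\min(1,|t_i|)\}$. As $b''$ and $b'''$ are bounded, $|D_{ii}|\le C\Lambda_{ii}$ and $|R_i|\le C\Lambda_{ii}|t_i|$. Define
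\[
Y_j=n\{\alpha_j^T(\hb-\xi^0-H^{-1}X^T\eps)\}^2+\{\alpha_j^T(\wh\Theta-nH^{-1})\alpha_j\}^2,
\]
with $Y_j=\infty$ when these quantities do not exist. By \eqref{eq:basic}, whp,
\begin{equation}\label{eq:sumY}
\sum_jY_j\le Cn^{-1}\|X^TR\|_2^2+Cn^{-1}\|X^TDf\|_2^2+Cn^{-2}\|X^TDX\|_F^2 .
\end{equation}
We claim that this is $\oP(d)$. Passing to subsequences, we may assume that either $d\ge cn$ or $d=o(n)$.

Suppose $d\ge cn$. We have $\|R\|_2^2+\|D\|_F^2\le Ck$ and $\|Df\|_2^2\le(\sum_iD_{ii}^4)^{1/2}\|f\|_4^2=\OP\{(kn)^{1/2}\}$. Since $k=o(n)$, the claim follows.

Suppose $d=o(n)$, and fix $\delta>0$. At most $l=\lceil Ck/\delta^2\rceil=o(n)$ indices have $|t_i|>\delta$. By Lemma~\ref{l:design}(b) and a union bound, whp,
\[
\max_{|I|=l}\|X_I\|^2\le C\{d+l\log(en/l)\}=o(n).
\]
So $\|\Lambda X\|\le\delta\|X\|+o(n^{1/2})$ whp. As $\delta$ is arbitrary, $\|\Lambda X\|=\oP(n^{1/2})$. The right side of \eqref{eq:sumY} is at most $Cn^{-1}\|\Lambda X\|^2(\|t\|_2^2+\|f\|_2^2+d)$. This is $\oP(d)$ by \eqref{eq:vf} and $k=\mathcal O(d)$.

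The claim implies that $\delta_n:=d^{-1}\sum_jE\min(1,Y_j)\to0$. Let $J_n=\{j:E\min(1,Y_j)\le\delta_n^{1/2}\}$, so that $|J_n|/d\ge1-\delta_n^{1/2}$. Along any sequence $j_n\in J_n$ we have $Y_{j_n}=\oP(1)$. Hence $Z(\alpha_{j_n})=S+\oP(1)$, with $S$ formed from $A=\alpha_{j_n}^T$, and $S\to N(0,1)$ by Lemma~\ref{l:clt}. Choosing $j_n$ to attain the maximum in the theorem proves the convergence. The final assertion holds because $\ell\le d$ and $\ell\le s\log(en/s)$. \qed

\subsection{Proof of Proposition \ref{prop}}

We split the sphere into nearly sparse and spread vectors, as in \citet{rv}. In case (c), Assumption~\ref{a1} bounds the singular values of $\Gamma$ above and below, so we may take $\Gamma=I$. In all cases, Lemma~\ref{l:design}(b) shows that whp the map $v\mapsto\|Xv\|_1$ is $C_1n$-Lipschitz, for a constant $C_1\ge1$.

For unit $v$, Assumption~\ref{a1} and H\"older's inequality give $E|x^Tv|\ge c$. By Hoeffding's inequality, there are $c_3,c_4\in(0,1)$ with $P(\|Xv\|_1\le4c_3n)\le2e^{-c_4n}$. Put $\delta=c_3/C_1$ and $j=\min(d,\lceil c_1n\rceil)$. The $j$-sparse unit vectors have a $\delta$-net with at most $\{3en/(j\delta)\}^j$ points. This is at most $e^{c_4n/2}$ if $c_1$ is small. Hence, whp, $\|Xv\|_1\ge c_3n$ on the set $\mathcal V_1$ of unit vectors within $2\delta$ of a $j$-sparse unit vector. This proves (a).

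Let $\mathcal V_2$ be the rest of the sphere. In cases (b) and (c), we claim that
\begin{equation}\label{eq:sb}
P(|x^Tv|\le u)\le C(u+n^{-1/2})\qquad(v\in\mathcal V_2,\ u>0).
\end{equation}
In case (b) this is assumed. In case (c), delete from $v$ its $j$ largest entries and its intercept entry. For large $n$, the remainder has $\ell_2$ norm at least $\delta/2$ and entries at most $(c_1n)^{-1/2}$ in modulus. The Berry--Esseen theorem, applied given the deleted covariates, yields \eqref{eq:sb}.

By \eqref{eq:sb}, $E\exp(-|x^Tv|/u)\le C(u+n^{-1/2})$. For fixed $u\in(0,1)$ and large $n$, Markov's inequality then gives $P(\|Xv\|_1\le2un)\le(C_2u)^n$, where $C_2$ does not depend on $u$. Choose $\kappa<1$ with $d\le\kappa n$ for large $n$. The set $\mathcal V_2$ contains a $(u/C_1)$-net with at most $(3C_1/u)^{\kappa n}$ points. Take $u$ so small that $C_2u(3C_1/u)^\kappa<1$. A union bound shows that, whp, $\|Xv\|_1\ge un$ on $\mathcal V_2$. \qed

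\end{document}
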